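# The width of Convex Networks in high dimension, with application to basket options

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors in the exponent, how many neurons a shallow convex network needs to approximate the price of a basket call on $d$ Black–Scholes assets. Let $\rho$ be the common correlation, let $\sigma_i$ be the volatilities, and put $d_*=\rho^{-1}+\sum_i(\sigma_i-\bar\sigma)^2$. At accuracy $d^{-A}$, with $A$ large and fixed, a maximum of affine functions needs $e^{\Theta(d\log d)}$ neurons. Its log-sum-exp version, with a trainable temperature, needs $e^{\Theta(\log d+d_*)}$ neurons in mean square and $e^{\Theta(\sqrt{dd_*})}$ in the uniform norm. Smoothing the maximum can therefore remove the curse of dimensionality, and we characterize the baskets for which it does. The upper bounds come from a general approximation theorem for analytic convex functions, whose constants do not depend on the dimension.

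## Introduction

Many option prices are convex in the spot prices, and an approximation that loses convexity may create arbitrage. For this reason Lemaire, Pagès and Yeo [LPY] price options with two architectures that are convex by construction. One is the maximum of $n$ affine functions. The other is its *log-sum-exp* (LSE) smoothing, with a trainable inverse temperature $\lambda$. They report that the smoothed version trains best, and that 32 neurons price a basket of 20 assets accurately. Their error bound, $O(n^{-2/d}+\lambda^{-1}\log n)$, explains neither observation. It barely decays in such dimensions, and it counts smoothing as a loss. This leaves open how wide the networks must be when $d$ is large, and whether smoothing changes the answer.

*Input convex networks* were introduced in [AXK]. Calafiore, Gaubert and Possieri [CGP] proved that LSE networks are universal for convex functions. Rates for maxima of affine functions in fixed dimension are given in [BGS] and, for Sobolev norms, in [PK]. General ReLU networks approximate Black–Scholes basket prices with polynomial size [GHJW], but that construction averages many maxima and does not give either architecture above.

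An LSE network is the logarithm of the *Laplace transform of a positive measure*. In fixed dimension, approximation by such functions is related to the toric case of the Bergman kernel expansion [Ti, Ze], and to approximation by finite Gaussian mixtures [MWY]. In growing dimension, Katsevich and Katsevich [KK] expand a given Laplace integral to any fixed order $L$ when $d^{L+1}/\lambda^L\to0$. We need to solve the inverse problem, with a positive density and an exponentially small error, when $\lambda$ is only a constant multiple of $d$.

We prove three results. First, a sufficiently regular convex function is approximated by LSE networks with $\lambda\asymp d$, and a polynomial number of neurons covers a whole region of radius $d^{-1/2}$ in mean square (Theorem 1.3). Second, for the basket call we obtain matching upper and lower bounds on $\log n$ at accuracy $d^{-A}$ (Theorem 2.1):

| | mean-square error | uniform error |
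|---|---|---|
| maximum | $d\log d$ | $d\log d$ |
| log-sum-exp | $\log d+d_*$ | $\sqrt{d\,d_*}$ |

We also identify the order of the smallest usable $\lambda$. Third, the best uniform error of a maximum of $n$ affine functions is of order $\sqrt\rho\,n^{-2}+(d\sqrt\rho)^{-1}n^{-2/d}$, for every $n$ (Theorem 2.2). At a fixed correlation, a small network thus has an error bound that improves with the number of assets.

Several tools are borrowed. We use Nagumo's weighted estimates for the Cauchy–Kovalevskaya theorem [Wa], and random selection of neurons as in [Ba]. We condition on a common factor as in [Cu, RS], and expand in the remaining noise as in the granularity adjustment of credit risk [GM]. One lower-bound step resembles the Fisher information bounds of [BHO].

Section 1 treats general convex functions and Section 2 treats the basket. Section 3 discusses what the results mean for numerical experiments.

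***Notations.***

- $|\cdot|$ is the Euclidean or Hermitian norm, $\|\cdot\|$ the operator norm, and $\mathcal B(x,r)$ the real closed ball.
- $z\cdot z'=\sum_i z_iz_i'$ is bilinear, while $zz'$ is the coordinatewise product. We write $\mathbf 1=(1,\dots,1)$, $\bar s=d^{-1}\sum_i s_i$, and $(\epsilon_i)$ for the canonical basis.
- For a symmetric matrix $B$, $\Delta_B=\sum_{i,j}B_{ij}\partial_i\partial_j$. Also $\Delta=\Delta_I$ and $\partial_a=a\cdot\nabla$.
- $c,C$ are positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. In Section 1 they are absolute.

## 1. Convex Networks in high dimension

### 1.1 Architecture and temperature

Given affine functions $\ell_j(x)=w_j\cdot x+w_j^0$, $1\le j\le n$, the *max network* is $\max_j\ell_j$. The *LSE network* is
$$F=\frac1\lambda\log\sum_{j=1}^ne^{\lambda\ell_j},\qquad\text{so that}\qquad \max_j\ell_j\le F\le\max_j\ell_j+\frac{\log n}{\lambda}.\tag{1.1}$$
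The weights and $\lambda>0$ are unrestricted. The scrambled networks of [LPY] represent the same functions, so our results apply to them at any depth.

Fix $x$. Draw an index $J$ with probabilities $\pi_x(j)=e^{\lambda(\ell_j(x)-F(x))}$, and set $U=\lambda(w_J-\nabla F(x))$. Then
$$\log\mathbb Ee^{U\cdot z}=\lambda\big(F(x+z)-F(x)-\nabla F(x)\cdot z\big).\tag{1.2}$$
Thus $U$ is centered, and its cumulant of order $k\ge2$ is $\lambda\nabla^kF(x)$. In particular $\nabla^2F$ has rank at most $n-1$.

**Proposition 1.1 (Constraint on the temperature).** *For every LSE network, every real symmetric matrix $B$ and every $a\in\mathbb R^d$,*
$$(\Delta_B+\partial_a)^2F+2\lambda\operatorname{tr}\big((B\nabla^2F)^2\big)\ge0 .$$

*Proof.* Expanding moments in cumulants shows that the left side is $\lambda^{-1}\operatorname{Var}(U\cdot BU+a\cdot U)$. ∎

### 1.2 Approximation of convex functions

Put $\delta_0=1/200$. Let $\gamma\in(0,1/100)$ be a small absolute constant, fixed in the proof of Proposition 1.4.

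**Definition 1.2.** Let $f$ be real analytic near a compact convex set $K\subset\mathbb R^d$, with $H_x=\nabla^2f(x)$ positive definite on $K$. Write $|z|_x=|H_x^{1/2}z|$, $|w|_x^*=|H_x^{-1/2}w|$ and $E(x,\delta)=\{x'\in\mathbb R^d:|x'-x|_x\le\delta\}$. We call $f$ *regular on $K$* if its germ at each $x\in K$ extends holomorphically to $\{x+z:z\in\mathbb C^d,\ |z|_x<1\}$ and satisfies there
$$\|H_x^{-1/2}\nabla^2f(x+z)H_x^{-1/2}-I\|\le\gamma .$$

Every analytic function with positive definite Hessian on $K$ has a regular multiple. The point of the next theorem is that its constants are absolute.

**Theorem 1.3 (Approximation by LSE networks).** *Let $f$ be regular on $K$. Suppose that $K$ is covered by $E(x_1,\delta),\dots,E(x_N,\delta)$, with $x_j\in K$ and $\delta\le\delta_0$. Let $0<\varepsilon<1/2$ and $\Lambda=d+\log(N/\varepsilon)$. There are LSE networks $F$ with $\lambda\asymp\Lambda$ achieving the following bounds.*

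*(a) For any given probability $\mu$ on $K$: $\ \|F-f\|_{L^2(\mu)}\le\varepsilon$ with $n\le CN\varepsilon^{-2}e^{C\Lambda\delta^2}$.*

*(b) $\sup_K|F-f|\le\varepsilon$ with $n\le CdN^2\varepsilon^{-2}e^{C\Lambda\delta}$.*

The main step is to write $e^{\lambda f}$ locally as the Laplace transform of a positive density. We solve a backward heat equation for the *logarithm* of that density, which makes positivity automatic.

**Proposition 1.4 (Positive Laplace inversion).** *Let $f(z)=\frac12z\cdot z+g(z)$ be holomorphic on the unit ball of $\mathbb C^d$ and real at real points, with $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le\gamma$. There are real analytic functions $V_0,V_1,\dots$ on $\mathcal B(0,\frac14)$ with the following property. For every integer $k\ge d$ and every $\lambda\ge C_0k$, the density*
$$p(w)=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\exp\Big(-\sum_{\ell=0}^k\lambda^{1-\ell}V_\ell(w)\Big)\tag{1.3}$$
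*satisfies*
$$\Big|\int_Se^{\lambda(w\cdot x-f(x))}p(w)\,dw-1\Big|\le\Big(\frac{C_0k}{\lambda}\Big)^k\tag{1.4}$$
*whenever $|x|\le\frac18$ and $S$ is a Borel set with $\mathcal B(x,\delta_0)\subset S\subset\mathcal B(0,\frac14)$. Here $C_0$ is absolute.*

*Moreover, for $|x|<\frac18$, the germs of the $V_\ell$ at $\nabla f(x)$ depend only on the germ of $f$ at $x$, and not on the affine normalization used to construct them.*

In the last statement, an affine normalization consists of an affine change of $x$ and the subtraction of an affine function from $f$. Undoing it preserves the form (1.3), with the Jacobian absorbed in $V_1$.

*Proof.* **Step 1: a formal solution.** We solve
$$\partial_tu+\tfrac12\nabla u\cdot\nabla u+\tfrac1{2\lambda}\Delta u=0,\qquad u(0,\cdot)=g,$$
in powers of $t$ and $1/\lambda$. Set $u_{0,0}=g$, set $u_{j,\ell}=0$ unless $0\le\ell\le j$, and define
$$(j+1)u_{j+1,\ell}=-\frac12\sum_{i+i'=j,\ l+l'=\ell}\nabla u_{i,l}\cdot\nabla u_{i',l'}-\frac12\Delta u_{j,\ell-1}.$$
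We claim that for some absolute $C_1$,
$$|u_{j,\ell}(z)|\le\frac{\gamma^{j-\ell+1}C_1^j(d+j)^\ell}{(j+1)^3(\ell+1)^2\varrho^{2j}}\qquad(|z|<1-\varrho,\quad0<\varrho\le\tfrac12).\tag{1.5}$$
This holds for $j=0$. Suppose it holds at index $j$. Apply Lemma A.1 with margin $\varrho/(j+1)$, noting that $(1+1/j)^{2j}\le e^2$. Then $|\nabla u_{j,\ell}|$ and $|\Delta u_{j,\ell}|$ are bounded by the right side of (1.5) multiplied, respectively, by
$$C(j+1)/\varrho\qquad\text{and}\qquad C(j+1)(d+j+1)/\varrho^2 .$$
Insert these bounds in the recursion, and use $\sum_{i+i'=j}(i+1)^{-2}(i'+1)^{-2}\le C(j+2)^{-2}$ in both indices. This gives (1.5) at index $j+1$ if $C_1$ is large.

Put $C_2=4eC_1$ and require $\gamma\le1/(4C_2)$. Since $(d+j)^\ell\le(d+\ell)^\ell e^j$, the series $u_\ell(t,z)=\sum_ju_{j,\ell}(z)t^j$ converges for $|t|\le2$ and $|z|<\frac12$. For $|t|\le1$ it satisfies
$$|u_\ell|\le2\gamma\big(C_2(d+\ell)\big)^\ell .$$
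Let $u=\sum_{\ell\le k}\lambda^{-\ell}u_\ell$. If $C_0\ge4C_2$, then $|u|\le4\gamma$. The residual of $u$ in the equation is
$$\mathcal R=\frac12\sum_{l,l'\le k<l+l'}\lambda^{-l-l'}\nabla u_l\cdot\nabla u_{l'}+\frac12\lambda^{-k-1}\Delta u_k .$$
By Cauchy's estimates, on $[0,1]\times\mathcal B(0,\frac14)$ we have
$$\lambda|\mathcal R|\le Ck^3(2C_2k/\lambda)^k\le(Ck/\lambda)^k .$$

**Step 2: verification.** Define $V_0(w)=\frac12|w|^2-u_0(1,w)$, and $V_\ell=-u_\ell(1,\cdot)$ for $\ell\ge1$. Let $X_t=x+W_t/\sqrt\lambda$, where $W$ is a standard Brownian motion. The integral in (1.4) equals
$$\mathbb E\big[e^{\lambda(u(1,X_1)-g(x))}\mathbb 1_{X_1\in S}\big].$$
By Itô's formula, the process
$$\exp\Big(\lambda\big(u(t,X_t)-g(x)\big)-\lambda\int_0^t\mathcal R(t',X_{t'})\,dt'\Big),$$
stopped when $X$ leaves $\mathcal B(x,\delta_0)$, is a bounded martingale of mean one.

If $\lambda\ge4d/\delta_0^2$, the probability of leaving before time $1$ is at most $2e^{-\delta_0^2\lambda/8}$. On that event both integrands are at most $Ce^{5\gamma\lambda}$. Require $\gamma\le\delta_0^2/80$. The exit event then contributes at most $Ce^{-\delta_0^2\lambda/16}\le(Ck/\lambda)^k$. Together with the bound on $\mathcal R$, this proves (1.4).

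**Step 3: uniqueness.** On $\mathcal B(0,\frac14)$ we have $\nabla V_0(w)=w+O(\gamma)$ and $\nabla^2V_0=I+O(\gamma)$. For small $\gamma$, the function $w\cdot x-V_0(w)$ therefore has a unique maximizer. It is nondegenerate and lies within $\delta_0/2$ of $x$. Letting $\lambda\to\infty$ in (1.4) shows that the maximum is $f(x)$. Hence the maximizer is $\nabla f(x)$, and $V_0$ is the local Legendre transform of $f$.

Suppose that two normalizations give germs that first differ at an index $\ell\ge1$. Choose a nearby $x'$ such that the two values of $V_\ell(\nabla f(x'))$ differ. By Laplace's method, the logarithm of the ratio of the two integrals at $x'$ is asymptotic to a nonzero multiple of $\lambda^{1-\ell}$. For $k\ge\ell$, (1.4) says that it is $O(\lambda^{-k})$, a contradiction. ∎

*Proof of Theorem 1.3.* Take $k=\lceil\Lambda\rceil$ and let $\lambda$ be a large absolute multiple of $k$. Put
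$$\chi_x(w)=e^{\lambda(w\cdot x-f(x))},\qquad W_j=\{w:|w-\nabla f(x_j)|^*_{x_j}\le3\delta_0\}.$$
Let $p_j$ be the density of Proposition 1.4 for the normalization at $x_j$, written in the original coordinates.

**Step 1: gluing.** Say that $i$ is *near* $x\in K$ if $t:=|x-x_i|_{x_i}\le12\delta_0$.

If $i$ is not near $x$, convexity on the segment $[x_i,x]$ gives $f(x)-f(x_i)-\nabla f(x_i)\cdot(x-x_i)\ge5\delta_0t$. Consequently
$$\chi_x\le e^{-24\delta_0^2\lambda}\chi_{x_i}\quad\text{on }W_i .\tag{1.6}$$

If $i$ is near $x$ and $x\in E(x_j,\delta)$, compare the Hessians at $x_i$ and $x_j$ with $H_x$. The two norms agree within a factor $1.02$, so $E(x_i,4\delta_0)\subset E(x_j,19\delta_0)$. The two extensions of $f$ coincide near $x$, hence on the intersection of their convex domains. Also $W_i\subset\nabla f(E(x_i,4\delta_0))$. By the uniqueness statement in Proposition 1.4,
$$p_i=p_j\ \text{ on }W_i,\qquad W_i\subset\{w:|w-\nabla f(x_j)|_{x_j}^*\le20\delta_0\}.\tag{1.7}$$

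Now let $w\in W_i\cap W_j$, and suppose by symmetry that $\chi_{x_j}(w)\ge\chi_{x_i}(w)$. By (1.6), $i$ is near $x_j$, so $p_i(w)=p_j(w)$. The $p_j$ therefore define a single positive density $p$ on $W=\bigcup_jW_j$.

Fix $x\in K\cap E(x_j,\delta)$, and let $S\supset W_j$ be the union of the $W_i$ with $i$ near $x$. By (1.4), (1.7) and (1.6),
$$\Big|\int_S\chi_{x'}p-1\Big|\le\frac\varepsilon2\quad\text{for all }x'\in E(x_j,2\delta),\qquad\int_{W\setminus S}\chi_xp\le2Ne^{-24\delta_0^2\lambda}\le\frac\varepsilon2 .\tag{1.8}$$
Thus $I(x):=\int_W\chi_xp$ satisfies $|I(x)-1|\le\varepsilon$ on $K$.

**Step 2: sampling.** Let $q=\sum_j\chi_{x_j}/\sum_jI(x_j)$, so that $qp$ is a probability density on $W$. Under this density, $X_x=\chi_x/q$ has mean $I(x)$.

With $x,j,S$ as above, (1.6) gives $X_x\le2N$ on $W\setminus S$. On $S$, (1.7) gives
$$X_x\le2N\chi_x/\chi_{x_j}\le2Ne^{\lambda\delta}.$$
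Moreover $\chi_x^2/\chi_{x_j}\le e^{2\lambda\delta^2}\chi_{2x-x_j}$. So (1.8) yields $\mathbb EX_x^2\le CNe^{2\lambda\delta^2}$.

Draw independent $\omega_1,\dots,\omega_m$ with density $qp$. Define an LSE network with $m+N$ neurons by
$$e^{\lambda F(x)}=\frac1m\sum_{l=1}^m\frac{e^{\lambda\omega_l\cdot x}}{q(\omega_l)}+\frac\varepsilon N\sum_{j=1}^Ne^{\lambda(f(x_j)+\nabla f(x_j)\cdot(x-x_j))}.$$
After division by $e^{\lambda f(x)}$, the second term lies between $(\varepsilon/N)e^{-\lambda\delta^2}\ge e^{-\lambda}$ and $\varepsilon$. Since $|\log T|\le2\lambda|T-1|$ for $T\ge e^{-\lambda}$,
$$|F(x)-f(x)|\le2\Big|\frac1m\sum_lX_x(\omega_l)-I(x)\Big|+4\varepsilon .$$
Integrating the variance bound against $\mu$ gives (a), after replacing $\varepsilon$ by $\varepsilon/C$.

For (b), the change of variables $(w,t)\mapsto(w,\log t+\log q(w))$ turns the positive part of the subgraph of each $X_x$ into the trace of a half-space. The class $\{X_x\}$ therefore has VC-subgraph dimension $O(d)$. For such a class bounded by $M$, the expected uniform deviation of the empirical mean is at most $CM\sqrt{d/m}$ [VW, Theorems 2.6.7 and 2.14.1]. Take $M=2Ne^{\lambda\delta}$. ∎

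## 2. Basket options

### 2.1 Model and results

Normalize the strike and the maturity to $1$ and the interest rate to $0$. The price of the equally weighted basket call is
$$v(s)=\mathbb E\Big(\frac1d\sum_{i=1}^ds_ie^{\sigma_iB_i-\sigma_i^2/2}-1\Big)_+ ,$$
where the $B_i$ are jointly Gaussian and standard, with pairwise correlation $\rho$. Fix $0<\sigma_-\le\sigma_+$, $\kappa>0$ and $\theta,\rho_+,R\in(0,1)$. Assume that
$$\sigma_-\le\sigma_i\le\sigma_+,\qquad d^{-\theta}\le\rho\le\rho_+,\qquad\rho\sigma_+^2\le\tfrac18 .\tag{2.1}$$
The last condition is used only for the LSE lower bounds. We approximate $v$ on
$$D=\{s\in[1-R,1+R]^d:\ |\bar s-1|\le\kappa\sqrt\rho\},$$
and we let $\mu$ be the uniform probability on $D$. The set $D$ is the whole cube if $\kappa\sqrt\rho\ge R$, and it always contains a fraction $1-o(1)$ of the cube. Define
$$d_*=\frac1\rho+\sum_{i=1}^d(\sigma_i-\bar\sigma)^2 .$$

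Let $N_2^{\max}$ and $N_2^{\rm lse}$ be the least widths that achieve error $d^{-A}$ in $L^2(\mu)$. Let $N_\infty^{\max}$ and $N_\infty^{\rm lse}$ be those that achieve it uniformly on $D$. From now on $d$ is large, and constants may depend on $\sigma_\pm,\kappa,\theta,\rho_+,R$ and $A$.

**Theorem 2.1 (Necessary and sufficient width).** *There is $A_0$ such that, for each fixed $A\ge A_0$ and uniformly under (2.1),*
$$\log N_2^{\max}\asymp\log N_\infty^{\max}\asymp d\log d,\qquad\log N_2^{\rm lse}\asymp\log d+d_*,\qquad\log N_\infty^{\rm lse}\asymp\sqrt{d\,d_*}\,.$$
*The LSE upper bounds are attained with $\lambda\asymp d\sqrt\rho\,d_*$. Conversely, every LSE network with $L^2(\mu)$ error at most $d^{-A}$ has $\lambda\ge c\,d\sqrt\rho\,d_*$.*

*The upper bounds hold for every $A>0$ and with any probability on $D$ in place of $\mu$. More precisely, $N_2^{\rm lse}\le Cd^{2A+1/2}e^{Cd_*}$.*

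So polynomial width suffices in mean square exactly when $d_*=O(\log d)$. This includes equal volatilities at any fixed positive correlation allowed by (2.1).

**Theorem 2.2 (Error of max networks).** *For every $n\ge1$, the least uniform error on $D$ of a max network with $n$ neurons is comparable to*
$$\frac{\sqrt\rho}{n^2}+\frac{n^{-2/d}}{d\sqrt\rho}.$$

Independent assets fall outside (2.1). For them we prove the following.

**Proposition 2.3.** *Let $\rho=0$. For a small enough $c>0$, an LSE network with error at most $c/\sqrt d$ on $\{s\in[1-R,1+R]^d:\bar s=1\}$ has at least $e^{cd}$ neurons.*

### 2.2 Curvature of the price

Put
$$\tau=\sqrt\rho,\qquad b=\frac1{\tau\sqrt d},\qquad h=\frac1{d^2\tau},\qquad\varsigma^2=\frac1d\sum_i(\sigma_i-\bar\sigma)^2 .$$
Then $b\le d^{-(1-\theta)/2}$ and $d_*=d(b^2+\varsigma^2)\le Cd$. Let $D^+$ be defined like $D$, with $(1+R)/2$ and $\kappa+1$ in place of $R$ and $\kappa$.

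The return of asset $i$ factors as $e_i(y)\eta_i$, where $e_i(y)=e^{\sigma_iy-\rho\sigma_i^2/2}$. The common factor $y$ has the $\mathcal N(0,\rho)$ density $\varphi$. The $\eta_i=1+\xi_i$ are lognormal with mean one, independent of each other and of $y$. They have variances $\asymp1$ and uniformly bounded moments of every order.

For $u\in\mathbb C^d$, let $m_u(y)=d^{-1}\sum_iu_ie_i(y)$. When $u$ has positive entries, let $y_u$ be the real root of $m_u=1$, and set
$$G(u)=\int_{y_u}^\infty(m_u-1)\varphi\,dy .$$
Then $v(s)=\mathbb EG(s\eta)$. Since $(\log m_u)'\in[\sigma_-,\sigma_+]$, we have $m_u'(y_u)\asymp1$, and $|y_s|\le C\tau$ for $s\in D^+$. Differentiating, with $m_u(y)$ as the integration variable, gives for $j\ge2$
$$\nabla^jG(u)[g_1,\dots,g_j]=(-\mathcal D)^{j-2}\Big(\frac{\varphi}{m_u'}\prod_{l=1}^jm_{g_l}\Big)(y_u),\qquad\mathcal D=\frac1{m_u'}\frac{d}{dy}.\tag{2.2}$$

Write $X=\mathcal O(t)$ if $\|X\|_{L^p}\le C_pt$ for every $p<\infty$. Take a deterministic $g\in\mathbb C^d$. The Cauchy–Schwarz and Marcinkiewicz–Zygmund inequalities, with Cauchy's formula, give on every fixed complex disc
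$$\sup_y|m_g^{(j)}(y)|\le C_j|g|/\sqrt d,\qquad\sup_y|m_{g\xi}^{(j)}(y)|=\mathcal O(|g|/d).\tag{2.3}$$

Fix $s\in D^+$ and put $\hat y=y_{s\eta}$. By (2.3), the event $\mathcal T=\{|\hat y-y_s|\le\tau\}$ fails with probability $O(b^p)$ for every $p$. On $\mathcal T$ we have $\varphi(\hat y)\asymp1/\tau$, and Taylor's formula gives
$$\hat y-y_s=-\frac{m_{s\xi}(y_s)}{m_s'(y_s)}+\mathcal O(d^{-1})=\mathcal O(d^{-1/2}).\tag{2.4}$$

At $u=s\eta$, with directions $g_l\eta$, the right side of (2.2) is bounded by a power of $d$, times $\prod_l|g_l|$, times a polynomial in $\eta$. We may therefore differentiate under the expectation. The derivatives of $v$ of any fixed order are polynomially bounded in $d$ on $D^+$. Also, $\mathcal T^c$ contributes less than any negative power of $d$ to the expectations below, so we work on $\mathcal T$ without further comment.

Define the norm
$$\|g\|_s^2=\rho^{-1}\big(|m_g(y_s)|^2+|g|^2/d^2\big).$$
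By (2.3), $\|\cdot\|_s\asymp\|\cdot\|_{s'}$ whenever $|y_s-y_{s'}|\le Cd^{-1/2}$.

**Lemma 2.4.** *For $s\in D^+$ and $g\in\mathbb R^d$, $\ \nabla^2v(s)[g,g]\asymp\tau\|g\|_s^2$. In particular $\nabla^2v\ge chI$.*

*Proof.* By (2.2), the left side is $\mathbb E[m_{g\eta}^2\varphi/m'_{s\eta}](\hat y)$. Put $\vartheta=m_g'(y_s)/m_s'(y_s)=O(|g|/\sqrt d)$. By (2.3) and (2.4),
$$m_{g\eta}(\hat y)=m_g(y_s)+m_{(g-\vartheta s)\xi}(y_s)+\mathcal O(|g|d^{-3/2}).$$
The sum of the first two terms has second moment comparable to $m_g(y_s)^2+|g-\vartheta s|^2/d^2$.

This quantity is comparable to $\rho\|g\|_s^2$. The upper bound follows from $|\vartheta s|\le C|g|$. For the lower bound, $m_s(y_s)=1$ gives $\vartheta=m_g(y_s)-m_{g-\vartheta s}(y_s)$, whence
$$|\vartheta s|/d\le C|m_g(y_s)|+C|g-\vartheta s|/d .$$
The remainder is of smaller order, and $\varphi/m'_{s\eta}\asymp1/\tau$. ∎

Cut $D$ into at most $C\sqrt d$ *slices*, on each of which $y_s$ lies in an interval of length $d^{-1/2}$. Each slice is the part of $D$ between two hyperplanes, so it is convex. If $s,s'$ lie in the same slice, then $|m_{s'-s}(y_s)|=|m_{s'}(y_s)-1|\le Cd^{-1/2}$. Therefore
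$$\|\cdot\|_s\asymp\|\cdot\|_{s'},\qquad\|s'-s\|_s\le Cb .\tag{2.5}$$

### 2.3 Upper bounds

We apply Theorem 1.3 to a truncated expansion of the price.

**Lemma 2.5.** *For $k\ge1$, let*
$$f_k(s)=\sum_{j=0}^k\frac1{j!}\,\mathbb E\,\nabla^jG(s)[s\xi,\dots,s\xi].$$
*Then $|f_k-v|\le C_k\tau b^{k+1}$ on $D^+$. For each sufficiently large fixed $k$, there is $M\asymp\tau d_*$ such that $Mf_k$ is regular on $D$. Its Hessian norm satisfies $|g|_s\asymp\tau\sqrt{d_*}\,\|g\|_s$.*

*Proof.* Fix $s\in D^+$. For a small $c_0$, the disc $\Theta=\{y\in\mathbb C:|y-y_s|\le c_0\tau\}$ satisfies
$$|m_s(y)-1|\ge c|y-y_s|,\qquad|\varphi(y)|\le C/\tau\qquad(y\in\Theta).$$
Put $[g]=\tau^{-1}\sup_\Theta|m_g|$. If $[g]<c_1$, with $c_1$ small, Rouché's theorem gives a unique root $y_{s+g}\in\Theta$ of $m_{s+g}=1$. It depends holomorphically on $g$. Hence $G$ extends holomorphically by
$$G(s+g)=G(s)+\nabla G(s)\cdot g+\int_{y_{s+g}}^{y_s}(m_{s+g}-1)\varphi\,dy .\tag{2.6}$$
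The integral is $O(\tau)$, so Cauchy's estimates give
$$|\nabla^jG(s+g)[\zeta,\dots,\zeta]|\le C_j\tau[\zeta]^j\qquad(j\ge2,\quad[g]\le c_1/2).\tag{2.7}$$
By (2.3), $[s\xi]=\mathcal O(b)$. Apply Taylor's formula on the event $[s\xi]\le c_1/2$, whose complement is negligible. This proves the first claim.

Next let $s\in D$, and let $r=c_2b/(b+\varsigma)$ with $c_2$ small. Note that $r\ge cb$. For $y\in\Theta$,
$$e^{-\bar\sigma(y-y_s)}m_g(y)-m_g(y_s)=\frac1d\sum_ig_ie_i(y_s)\big(e^{(\sigma_i-\bar\sigma)(y-y_s)}-1\big).$$
So for complex $g$ with $\|g\|_s\le r$, Cauchy–Schwarz gives
$$|m_g(y)|\le C\|g\|_s\Big(\tau+\frac\varsigma b|y-y_s|\Big)\le Cr\tau+Cc_2|y-y_s| .$$
It follows that $[g]\le c_1/2$ and $|y_{s+g}-y_s|\le Cr\tau$. The integral in (2.6) is thus $O(\tau r^2)$.

The term $j=1$ of $f_k$ vanishes. The terms $j\ge2$ of $f_k(s+g)$ are $O(\tau r^2)$, by (2.7) and the bound $[(s+g)\xi]=\mathcal O(b+r)=\mathcal O(r)$. Hence $f_k$ is holomorphic on $\|g\|_s<r$, and is within $C\tau r^2$ of an affine function there. For $\|g\|_s\le r/2$, Cauchy's estimates give
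$$\big|(\nabla^2f_k(s+g)-\nabla^2f_k(s))[g_1,g_2]\big|\le C\tau\,\frac{\|g\|_s}{r}\,\|g_1\|_s\|g_2\|_s .\tag{2.8}$$

Choose $k$ so that $|f_k-v|\le d^{-8}$ on $D^+$, and take a real $g$ with $\|g\|_s=d^{-3}$. By Lemma 2.4,
$$v(s+g)+v(s-g)-2v(s)\asymp\tau d^{-6}.$$
The same is then true of $f_k$. By (2.8), this second difference of $f_k$ equals $\nabla^2f_k(s)[g,g]+O(\tau d^{-9}/r)$. Since $r\ge cd^{-1/2}$, we conclude that $\nabla^2f_k(s)\asymp\tau\|\cdot\|_s^2$.

Finally take $M=C_3/(\tau r^2)\asymp\tau d_*$. The unit Hessian ball of $Mf_k$ lies in $\{\|g\|_s\le Cr/\sqrt{C_3}\}$. For large $C_3$, (2.8) gives regularity. ∎

*Proof of the LSE upper bounds in Theorem 2.1.* Choose $k$ so that also $|f_k-v|\le d^{-A}/2$. Apply Theorem 1.3 to $Mf_k$ with $\varepsilon=d^{-A}/2$. By (2.5), each slice lies in a Hessian ellipsoid of radius $\delta=C\sqrt{d_*/d}$.

If $\delta\le\delta_0$, we take $N\le C\sqrt d$. Otherwise $d_*\asymp d$, and a volume argument covers $D$ by $C^d$ ellipsoids of radius $\delta_0$. In both cases $\Lambda\asymp d$, and the widths are at most
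$$Cd^{2A+1/2}e^{Cd_*}\quad\text{in mean square},\qquad e^{C\sqrt{dd_*}}\quad\text{uniformly}.$$
Divide the networks by $M\ge1$. This does not increase the error, and the inverse temperature becomes $M\lambda\asymp d\tau d_*$. ∎

*Proof of Theorem 2.2.* For the upper bound, first let $n\ge C_4^d$, with $C_4$ large. By (2.5), the slices have nets of radius $Cbn^{-1/d}$ with at most $n$ points in total. By Lemma 2.4, the tangent planes at these points give error $C\tau b^2n^{-2/d}$. This is the second term of the theorem.

Now let $n<C_4^d$, so that $n^{-2/d}\asymp1$. Lemma 2.5 with $k=1$ gives $|v-G|\le C\tau b^2$. For $|z|\le C\tau$, the affine function $s\mapsto\int_z^\infty(m_s-1)\varphi$ lies below $G$, within $C(z-y_s)^2/\tau$ of it. Using $n$ equally spaced values of $z$ gives error $C\tau(n^{-2}+b^2)$.

For the lower bound, the network is affine on a convex subset of $D$ of volume at least $(2R)^d/(2n)$. By the isodiametric inequality, this subset contains a segment of length $c\sqrt d\,n^{-1/d}$. Since $\nabla^2v\ge chI$, the error is at least $chd\,n^{-2/d}$.

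Along $s=t\mathbf 1$, $|t-1|\le c\tau$, the second derivative of $v$ in $t$ is at least $c/\tau$. The network is affine on a subinterval of length $c\tau/n$. So the error is also at least $c\tau/n^2$. ∎

Theorem 2.2 implies the upper bound $\log N_\infty^{\max}\le Cd\log d$.

### 2.4 Lower bounds

Let $\nu$ be the unit vector proportional to $(e_i(y_{\mathbf 1}))_i$, and let $P=I-\nu\nu^\top$. Note that $\nu_i\asymp d^{-1/2}$ and $0\le y_{\mathbf 1}\le\rho\sigma_+/2$.

Call $s\in D$ *central* if $|\nu\cdot(s-\mathbf 1)|\le1$. At such points $|y_s-y_{\mathbf 1}|\le Cd^{-1/2}$, and Lemma 2.4 reads
$$\nabla^2v(s)[g,g]\asymp h\big(|g|^2+d(\nu\cdot g)^2\big).\tag{2.9}$$

**Lemma 2.6.** *There is a vector $a$ with $|a|_\infty\le Cd$ such that, at every central point,*
$$(d\Delta_P+\partial_a)^2v\le-c\,d_*/\tau,\qquad|\partial_{P\epsilon_i}^4v|\le Ch^2/\tau\quad(1\le i\le d).$$

*Proof.* Put
$$m=m_{s\eta},\qquad p=\varphi/m',\qquad Q(y)=d^{-1}|P(\eta e(y))|^2,\qquad L=m_{a\eta}.$$
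By (2.2),
$$(d\Delta_P+\partial_a)^2v=\mathbb E\big[\mathcal D^2(pQ^2)-2\mathcal D(pQL)+pL^2\big](\hat y).\tag{2.10}$$
All functions below are evaluated at $\hat y=y_{\mathbf 1}+\mathcal O(d^{-1/2})$.

Since $Pe(y_{\mathbf 1})=0$, the vector $P(\eta e(\hat y))$ is within $\mathcal O(1)$ of $P(\xi e(y_{\mathbf 1}))$. Hence $Q=\mathcal O(1)$ and $\mathbb E[Q\mathbb 1_{\mathcal T}]\ge c$. Writing $\sigma_i=\bar\sigma+(\sigma_i-\bar\sigma)$ and applying Cauchy–Schwarz, we find, up to errors $\mathcal O(\varsigma)$,
$$Q'=2\bar\sigma Q,\qquad Q''=4\bar\sigma^2Q,\qquad m''=\bar\sigma m',\qquad m'''=\bar\sigma^2m' .$$
Put $t=\hat y/\rho=y_{\mathbf 1}/\rho+\mathcal O(b/\tau)$. Then $\varphi'=-t\varphi$ and $\varphi''=(t^2-1/\rho)\varphi$, so
$$\mathcal D^2(pQ^2)=\frac{\varphi}{m'^3}\Big\{Q^2\Big[-\frac1\rho+(3\bar\sigma-t)(2\bar\sigma-t)\Big]+\mathcal O(\varsigma)(1+|t|)\Big\}.$$
At $t=y_{\mathbf 1}/\rho$, the product in the square bracket is at most $6\sigma_+^2\le3/(4\rho)$. Therefore
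$$\tau\,\mathbb E\mathcal D^2(pQ^2)\le-c/\rho+Cb/\rho+C\varsigma=-c/\rho+o(d_*).$$

Now take $a_i=\omega d(\sigma_i-\bar\sigma)/e_i(y_{\mathbf 1})$, where $\omega>0$ is a small constant. Then
$$m_a(y_{\mathbf 1})=0,\qquad m_a'(y_{\mathbf 1})=\omega d\varsigma^2,\qquad|a|/d\le C\omega\sqrt d\,\varsigma .$$
By (2.3), $L=\mathcal O(\omega\sqrt d\,\varsigma)$ and $L'=\omega d\varsigma^2+\mathcal O(\omega\sqrt d\,\varsigma)$. Also $\tau\mathcal D(pQ)=\mathcal O(1/\tau)$. Thus the last two terms of (2.10), multiplied by $\tau$, contribute at most
$$-c\omega d\varsigma^2+C\omega\sqrt d\,\varsigma/\tau+C\omega^2d\varsigma^2 .$$
We have $\omega\sqrt d\,\varsigma/\tau\le\omega^{1/2}/\rho+\omega^{3/2}d\varsigma^2$. A small enough $\omega$ therefore gives the first inequality.

For the second, $g=P\epsilon_i$ has bounded $\ell^1$ norm. So $m_{g\eta}$ and its derivatives are $\mathcal O(1/d)$, and (2.2) gives $|\partial_g^4v|\le Cd^{-4}\tau^{-3}=Ch^2/\tau$. ∎

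*Proof of the lower bounds in Theorem 2.1.* We use Lemma A.2, which passes from values to derivatives on a set $\mathcal G$ of measure $1-o(1)$.

**Step 1: max networks.** Let $A_1=A(4)$ be given by Lemma A.2, and suppose that the $L^2(\mu)$ error is at most $d^{-A_1}$. Each $s\in\mathcal G$ satisfies $|\nabla v(s)-w_j|\le d^{-4}$ for some $j$. Since $\nabla^2v\ge cd^{-2}I$, the points attached to one $j$ form a set of diameter at most $Cd^{-2}$. Thus $n(Cd^{-2})^d\ge\frac12$, and $\log n\ge d\log d$.

**Step 2: the temperature.** Put $B=A_1+10$ and $A_0=A(B)$. Let $F$ be an LSE network with $L^2(\mu)$ error at most $d^{-A}$, where $A\ge A_0$.

Suppose first that $\lambda>d^B$. If $\log n<d$, then by (1.1) the corresponding max network has error at most $d^{-A_1}$, contradicting Step 1. So $\log n\ge d$, and all the claimed bounds hold.

From now on $\lambda\le d^B$. On $\mathcal G$, the partial derivatives of $F-v$ up to order four are then at most $d^{-B}$, which is negligible in every estimate below. Write $x=s-\mathbf 1$, and for a small $c_3$ let
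$$\Sigma=\{s\in\mathcal G:\ |\nu\cdot x|\le c_3,\ |x|^2\ge R^2d/4\}.$$
The central limit theorem and the law of large numbers give $\mu(\Sigma)\ge c$.

At a point of $\Sigma$, apply Proposition 1.1 with the matrix $dP$. By (2.9) and Lemma 2.6, $cd_*/\tau\le C\lambda d^3h^2$. That is,
$$\lambda\ge c\,d\tau d_*,\qquad\text{equivalently}\qquad\lambda hd\ge c\,d_* .\tag{2.11}$$
Since $\nabla^2F$ is invertible at this point, we also have $n\ge d+1$.

**Step 3: mean-square width.** For $s\in\Sigma$, write $\nabla v(s)-\nabla v(\mathbf 1)=\bar Hx$, where $\bar H$ is the average Hessian on $[\mathbf 1,s]$. This matrix satisfies (2.9). Hence, for small $c_3$,
$$\bar Hx\cdot Px\ge chd-Cc_3hd\ge c'hd,\qquad|P\bar Hx|^2\le Ch\,(x\cdot\bar Hx)\le Ch^2d .$$
Let $\tilde w_j=P(w_j-\nabla v(\mathbf 1))$. Draw $s\sim\mu$ and then $J\sim\pi_s$. By (1.2), for $s\in\Sigma$,
$$\mathbb E[\tilde w_J\cdot x\mid s]\ge chd,\qquad\mathbb E\big[|\tilde w_J|^2\mid s\big]\le Cd\,(h^2+h/\lambda).$$
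The uniform law on the cube is sub-Gaussian, and $\mu$ is at most twice that law. So, with the maximum taken over nonzero $\tilde w_j$,
$$\mathbb E\max_j\big(\tilde w_j\cdot x/|\tilde w_j|\big)^2\le C\log(2n).$$
Cauchy–Schwarz applied to $\mathbb E[\mathbb 1_\Sigma\,\tilde w_J\cdot x]$ now gives $(hd)^2\le Cd(h^2+h/\lambda)\log(2n)$. Therefore
$$\log(2n)\ge c\min(d,\lambda hd).\tag{2.12}$$
Together with (2.11) and $n\ge d+1$, this proves $\log n\ge c(\log d+d_*)$.

**Step 4: uniform width.** Suppose the error is at most $d^{-A}$ on all of $D$, so that $\mathbf 1\in\mathcal G$. If $\lambda h\ge1$, then (2.12) is enough. Assume $\lambda h<1$, and let $U$ be the variable in (1.2) at the point $\mathbf 1$.

By (2.9), Lemma 2.6 and (2.11),
$$\mathbb E(PU)_i^2\asymp\lambda h,\qquad\mathbb E(PU)_i^4\le C\lambda h^2/\tau+C(\lambda h)^2\le C(\lambda h)^2 .$$
Hölder's inequality gives $\mathbb E|PU|_1\ge cd\sqrt{\lambda h}$, while $\mathbb E|PU|_1^2\le Cd^2\lambda h$. By the Paley–Zygmund inequality, $|PU|_1\ge cd\sqrt{\lambda h}$ with probability at least $c$. So some neuron $j$ has
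$$\pi_{\mathbf 1}(j)\ge c/n,\qquad|PU_j|_1\ge cd\sqrt{\lambda h},$$
where $U_j$ is the value of $U$ when $J=j$.

Take $z=tP\operatorname{sign}(PU_j)$, with $t>0$ a small constant. Then $|z|_\infty\le Ct$ and $\nu\cdot z=0$. Since $e_i(y_{\mathbf 1})=1+O(\rho)$, we also have $|\bar z|\le C\rho t$. Hence $\mathbf 1+z\in D$. Keeping only the term $j$ in (1.2) and using (2.9), we obtain
$$\log(c/n)+ctd\sqrt{\lambda h}\le Ct^2d\lambda h+1 .$$
As $\lambda h<1$, a small $t$ gives $\log n\ge cd\sqrt{\lambda h}-C$. By (2.11), this is at least $c\sqrt{dd_*}$. ∎

### 2.5 Independent assets

*Proof of Proposition 2.3.* Put $V_i=e^{\sigma_i^2}-1$ and
$$\Psi(z)=\Big(\sum_iV_i(1+z_i)^2\Big/\sum_iV_i\Big)^{1/2}.$$
For $\bar z=0$ and $|z|_\infty\le R$, the Berry–Esseen bound in Wasserstein distance gives
$$v(\mathbf 1+z)=\sqrt{\bar V/(2\pi d)}\,\big(\Psi(z)+O(d^{-1/2})\big).$$
After translating and rescaling the network, we may assume that $|F-\Psi|\le\varepsilon$ on this set, with $\varepsilon$ a small constant.

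Let $t=R/2$. Draw $z_{2i-1}=-z_{2i}=\pm t$ with independent fair signs, setting $z_d=0$ if $d$ is odd. Let $z'$ be an independent copy of $z$. Changing one sign changes each of $\Psi(z)$, $\Psi(z+z')$ and $\Psi(\frac{z+z'}2)$ by $O(1/d)$. These variables are therefore sub-Gaussian with variance proxy $C/d$. Up to $o(1)$, their means are $\sqrt{1+t^2}$, $\sqrt{1+2t^2}$ and $\sqrt{1+t^2/2}$.

Cauchy–Schwarz over the neurons gives
$$\big(\mathbb Ee^{\lambda F(z)}\big)^2\le e^{\lambda F(0)}\,\mathbb Ee^{\lambda F(z+z')}.$$
Taking logarithms and using Jensen's inequality on the left,
$$2\sqrt{1+t^2}\le1+\sqrt{1+2t^2}+C\lambda/d+4\varepsilon+o(1).$$
Strict concavity of the square root forces $\lambda\ge cd$.

Next, $\frac12(\Psi(z)+\Psi(z'))-\Psi(\frac{z+z'}2)\ge c$ with probability at least $1-e^{-cd}$. The same neuron is maximal at $z$ and $z'$ with probability at least $1/n$. If $n<e^{cd}$, both events occur for some pair. The max network is affine on the segment joining that pair, so (1.1) gives $c-2\varepsilon\le\lambda^{-1}\log n$. In either case $\log n\ge cd$. ∎

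## 3. Consequences for numerical experiments

Theorem 2.2 suggests an explanation for the small widths used in [LPY]. At a fixed correlation, about $\sqrt d$ neurons already give error $O(1/d)$, because the price is close to its one-factor approximation $G$. For a max network, the error then stays of order $1/d$ until the width is exponential.

Theorem 2.1 says when smoothing allows arbitrary polynomial accuracy at polynomial width. It does so in mean square when the volatilities are nearly equal and $\rho$ is at least of order $1/\log d$. If the volatilities are spread over a fixed interval, then $d_*\asymp d$. Exponential width is then needed at accuracy $d^{-A_0}$, whatever the temperature, the scrambling or the training method.

The choice of norm also matters. For equal volatilities and fixed $\rho$, polynomial width controls the mean-square training loss, whereas the same accuracy at every point of $D$ takes $e^{\Theta(\sqrt d)}$ neurons.

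These statements concern approximation, and they are asymptotic in $d$, with constants and an exponent $A_0$ that we have not optimized. We prove nothing about gradient descent or about Bermudan and swing options. Below the correlation range (2.1), we have only the lower bound of Proposition 2.3 at $\rho=0$.

## A. Auxiliary results

**Lemma A.1.** *Let $\psi$ be holomorphic and bounded by $M$ on $\{z\in\mathbb C^d:|z|<r+\eta\}$, where $r\ge\frac12$. For $|z|<r$,*
$$|\nabla\psi(z)|\le M/\eta,\qquad|\Delta\psi(z)|\le CM(d/\eta+1/\eta^2).$$

*Proof.* Cauchy's estimates give the gradient bound, and $\|H\|\le CM/\eta^2$ for $H=\nabla^2\psi(z)$. Let $\Pi$ be the Hermitian projection onto a hyperplane orthogonal to $z$. In the directions of this hyperplane, the domain contains discs of radius $\sqrt\eta$ centered at $z$. Cauchy's estimates and polarization give $\|\Pi^\top H\Pi\|\le CM/\eta$. The difference $H-\Pi^\top H\Pi$ has rank at most two and norm at most $2\|H\|$. Taking traces finishes the proof. ∎

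**Lemma A.2.** *In the setting of Section 2, for each $B\ge1$ there is $A(B)\ge B$ with the following property. Let $F$ be a max or LSE network with $\|F-v\|_{L^2(\mu)}\le d^{-A(B)}$. Then there is $\mathcal G\subset D$, with $\mu(\mathcal G)=1-o(1)$, on which:*

*(i) every subgradient of $F$ is within $d^{-B}$ of $\nabla v$;*

*(ii) if $F$ is an LSE network with $\lambda\le d^B$, all partial derivatives of $F-v$ of order at most four are bounded by $d^{-B}$.*

*If the error bound holds uniformly on $D$, we may take $\mathbf 1\in\mathcal G$.*

*Proof.* Let $t=d^{-B'}$. We choose $B'$ large in terms of $B$, and then $A=A(B)$ large in terms of $B'$. Let $\mathcal G$ consist of the points $s$ at distance at least $2d^{-2}$ from $\partial D$ such that $|F-v|\le d^{-A/2}$ at all the points
$$s\pm d^{-2}\epsilon_i\quad(1\le i\le d),\qquad s+tz\quad(z\in\mathbb Z^d,\ |z|_1\le4).$$
There are $O(d^4)$ shifts, and each preserves Lebesgue measure. Chebyshev's inequality gives $\mu(\mathcal G)=1-o(1)$. The last assertion of the lemma is immediate.

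Fix $s\in\mathcal G$. By convexity, each coordinate of a subgradient of $F$ lies between the backward and forward difference quotients of step $t$. The derivatives of $v$ are polynomially bounded, so (i) follows.

For (ii), comparison of finite differences reduces the claim to bounding the derivatives of $F$ of orders two to five by $d^{C(B)}$ on a ball of radius $d^{-C(B)}$. This bound must be uniform as $\lambda\to0$.

The convex function $F$ is bounded by $C$ at $s$ and at $s\pm d^{-2}\epsilon_i$. It is therefore bounded by $C$ on $\mathcal B(s,d^{-5/2})$, and is $Cd^{5/2}$-Lipschitz on the ball of half that radius. For real $|z|\le\varrho:=d^{-B-3}$, it follows that
$$0\le F(s+z)-F(s)-\nabla F(s)\cdot z\le\eta:=Cd^{-B-1/2}.$$
Since $\lambda\eta=o(1)$, (1.2) gives $\mathbb E[\cosh(U\cdot z)-1]\le2\lambda\eta$ for these $z$. For $\zeta=\alpha+i\beta$,
$$|e^\zeta-1-\zeta|\le2(\cosh2\alpha-1)+2(\cosh2\beta-1).$$
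As $U$ is centered, we get $|\mathbb Ee^{U\cdot z}-1|\le8\lambda\eta$ for complex $|z|\le\varrho/2$. So $F$ extends holomorphically to this ball, and it stays within $16\eta$ of its tangent plane there. Cauchy's estimates give the required bound. ∎
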